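\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,float}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ba}{\bm{a}}

\begin{document}
\begin{center}
  \Large
  \textbf{Orthogonal two-level designs on a design region\\
  with many restrictions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  We study designs for $K$ two-level factors when, within each of $m$
  possibly overlapping groups of factors, the numbers of high and low
  levels may differ by at most a given margin.  A single group can
  force a margin of $\sqrt K$ if a main effects design is to be as
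  efficient as the full factorial.  We prove that the margin
  $(1+o(1))\sqrt K$ suffices for any $m=o(\sqrt K/\log\log K)$ groups
  simultaneously, while in the worst case no fixed multiple of
  $\sqrt K$ suffices once $m/\sqrt K\to\infty$.  For fixed
  $\varepsilon>0$ and $K^{1/2+\varepsilon}\le m\le 2^K$ the worst-case
  margin has order $\sqrt{K\log m}$.  Thus Spencer's discrepancy
  theorem does not extend to pairwise independent signs.  If all
  two-factor interactions are in the model, the worst-case order is
  $\sqrt{K\log(2m)}$ for every $m\le 2^K$.
\end{abstract}

\section{Introduction}
Test items are often generated from $K$ rules, each of which is either
active or not.  An item is useful only if it is neither too easy nor
too hard, and this restricts the settings available for calibration.
Freise, Holling and Schwabe \cite{FHS} solved the resulting
approximate design problem for main effects when the number of active
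rules must lie between $L$ and $U$.  They showed that the restriction
costs no efficiency exactly when
\begin{equation}
  \label{eq:FHS}
  (K-2L)(2U-K)\ge K\,.
\end{equation}
In that case the optimal designs are weighted orthogonal arrays.  For
symmetric bounds, \eqref{eq:FHS} says that the numbers of active and
inactive rules must be allowed to differ by $\sqrt K$.

An item can be too hard in more than one respect.  We therefore ask
how many such restrictions can be imposed at once, on arbitrary groups
of rules, before orthogonality is lost.  The critical number turns out
to be about $\sqrt K$.  For any $m=o(\sqrt K/\log\log K)$ groups a
margin of $(1+o(1))\sqrt K$ is enough, so asymptotically they require
no more room than a single one.  In contrast, for suitable systems of
$m\le 2^K$ groups a margin of order at least
$\sqrt{K\log(2+m/\sqrt K)}$ is needed.  The effect is specific to main
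effects models.  If all two-factor interactions are included, a margin
of order $\sqrt K$ suffices in the worst case only for a bounded
number of groups.

Section~\ref{sec:groups} describes the restrictions and gives an
example which explains the number $\sqrt K$.  The model is introduced
in Section~\ref{sec:model}, and Section~\ref{sec:structure} turns the
design problem into a question on quadratic polynomials.
Section~\ref{sec:results} contains the main results.  The proofs and a
summary table are collected in the appendices.

Earlier work on restricted designs of this kind concerns the total
number of active rules, where permutation invariance reduces the
problem to one dimension.  Freise and Schwabe \cite{FS} treat
two-factor interactions under symmetric bounds.  For orthogonal arrays
of strength $t\ge2$ the smallest margin has order $\sqrt{tK}$, see
Tiet\"av\"ainen \cite{Tie}, Bazzi \cite{Baz} and Boppana et al.\
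\cite{BHLV}.  Many simultaneous restrictions are the subject of
discrepancy theory, which asks for one admissible setting.  Spencer
\cite{Spe} proved that a margin of order $\sqrt{K\log(2+m/K)}$ always
admits one.  For restrictions of rank $r$, B\'ar\'any and Grinberg
\cite{BG} obtained a margin of order $r$.  The Gram--Schmidt walk
design of Harshaw et al.\ \cite{HSSZ} balances many covariates while
bounding the covariance matrix of the signs by a multiple of the
identity.  Here the covariance matrix must be exactly the identity,
and every run must satisfy every restriction.  For arbitrary groups
the best previous bound that we know for this problem is the standard
estimate $O(\sqrt{K\log(2m)})$, recalled in \eqref{eq:union} below.

\section{Items with Several Groups of Rules}
\label{sec:groups}
An item is a point $\x\in\{-1,+1\}^K$, with $x_i=+1$ if rule $i$ is
active.  Let $G_1,\ldots,G_m\subseteq\{1,\ldots,K\}$ be groups of
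rules, for instance those which make demands on memory, on arithmetic
or on attention.  A rule may belong to several groups.  If $d_j(\x)$
rules of $G_j$ are active, the imbalance in this group is
\begin{equation*}
  z_j(\x)=2d_j(\x)-|G_j|=\sum_{i\in G_j}x_i\,.
\end{equation*}
The design region with margin $B$ is
\begin{equation*}
  \mathcal X_B=\{\x\in\{-1,+1\}^K \,|\, |z_j(\x)|\le B,\ j=1,\ldots,m\}\,.
\end{equation*}
Equivalently, $\|\A\x\|_\infty\le B$, where $\A$ is the $m\times K$
incidence matrix of the groups.  We denote its columns by
$\ba_1,\ldots,\ba_K$.

As an example let $K=k^2$ with $k$ even.  Split the rules into $k$
classes of size $k$, and take all unions of classes as groups.  Choose
one class at random and give all its rules a common random sign.  In
each other class, independently, activate a random half of the rules.
Two rules of the same class then have correlation
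\begin{equation*}
  \frac1k-\frac{k-1}{k}\cdot\frac1{k-1}=0\,,
\end{equation*}
and rules of different classes are uncorrelated as well.  Yet none of
the $2^k$ imbalances ever exceeds $\sqrt K$ in absolute value.

The design works because in each run a single class carries all the
imbalance that orthogonality requires.  With more than $\sqrt K$ equal
classes, a class is too small to do so.  Moreover, the fourth moments
of the class sums are large, which is not permitted when interactions
are in the model.  These two observations are the source of our lower
bounds.  For the upper bounds we need a substitute for the classes
which is available in every system of groups.

\section{Model, Information and Strength}
\label{sec:model}
We use the linear main effects model with regression function
$\bm f(\x)=(1,\x^\top)^\top$ and uncorrelated errors of equal
variance.  An approximate design $\xi$ is a probability measure on the
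design region, and its information matrix is
\begin{equation*}
  \M(\xi)=\sum_{\x}\xi(\x)\bm f(\x)\bm f(\x)^\top\,.
\end{equation*}
All diagonal entries are $1$.  Hence $\det\M(\xi)\le1$ and
$\lambda_{\min}(\M(\xi))\le1$, with equality in either case only for
the identity matrix, which is the information matrix of the full
factorial.  A design attaining equality is called fully efficient.
In general $\lambda_{\min}(\M(\xi))$ is the $E$-efficiency relative to
the full factorial.

Write $\chi_J(\x)=\prod_{i\in J}x_i$.  A design has \emph{strength}
$t$ if $\chi_J$ has mean zero whenever $1\le|J|\le t$.  Equivalently,
any $t$ entries of a random run are independent uniform signs.  Exact
designs of strength $t$ are the orthogonal arrays of strength $t$.
Full efficiency means strength $2$ for main effects, and strength $2d$
for the model with all interactions of up to $d$ factors.

For $1\le t\le K$ let $B_t(K,m)$ be the smallest $B$ such that, for
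every system of $m$ groups, $\mathcal X_B$ carries a design of
strength $t$.  Groups may be repeated, so $B_t(K,m)$ is non-decreasing
in $m$.  If a region is invariant under $\x\mapsto-\x$, folding over
turns strength $2$ into strength $3$.  Also $(\sum_ix_i)^2$ has mean
$K$ under strength $2$.  Hence, for $K\ge3$,
\begin{equation}
  \label{eq:trivial}
  B_3(K,m)=B_2(K,m)\ge\sqrt K\,.
\end{equation}
A single point and its negative form a design of strength $1$, so
Spencer's theorem states that $B_1(K,m)=O(\sqrt{K\log(2+m/K)})$.

From now on $K\ge3$.  Logarithms are natural, $|\y|$ is the Euclidean
norm of a vector, and $c$ and $C$ are positive absolute constants
whose values may change.

\section{Structure of the Design Problem}
\label{sec:structure}
A general system of groups has no symmetry, so invariance is of no
help.  We use the following familiar duality instead.

\begin{lemma}
  \label{lem:dual}
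  A set $\mathcal X\subseteq\{-1,+1\}^K$ carries a design of strength
  $t$ if and only if every multilinear polynomial $g$ of degree at most
  $t$ with $g(\bm0)=0$ is non-negative at some point of $\mathcal X$.
\end{lemma}

Such a polynomial is non-negative on a proportion of the cube which is
bounded below in terms of $t$ alone.  This standard consequence of
hypercontractivity, used for related purposes by Austrin and H{\aa}stad
\cite{AH}, gives a first bound.

\begin{lemma}
  \label{lem:union}
  Let $\A\in[-1,1]^{m\times n}$, and let $g$ be a multilinear
  polynomial of degree at most $t$ with $g(\bm0)=0$.  Then some
  $\x\in\{-1,+1\}^n$ satisfies $g(\x)\ge0$ and
  $\|\A\x\|_\infty\le\sqrt{2n\log(9^{t+1}m)}$.
\end{lemma}

Together the two lemmas yield
\begin{equation}
  \label{eq:union}
  B_t(K,m)\le\sqrt{2K\log(9^{t+1}m)}\,.
\end{equation}
To do better for $t=2$ we work in the solid cube $[-1,1]^K$.  An entry
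of a point is called \emph{fractional} if it lies in $(-1,1)$.  The
next lemma is the main step of the paper.

\begin{lemma}
  \label{lem:main}
  Let $\A$ be a real matrix with columns $\ba_1,\ldots,\ba_K$ and rank
  at most $r$, where $r\ge1$.  For $1\le\alpha\le\beta$ put
  \begin{equation*}
    \mathcal C=\mathrm{conv}\{-\alpha\ba_i,\ \beta\ba_i \,|\, i=1,\ldots,K\}\,.
  \end{equation*}
  Suppose that an integer $n$ with $1\le n\le K$ satisfies
  \begin{equation}
    \label{eq:cond}
    \frac{K}{\alpha\beta}+\frac{20r}{\alpha}\log\frac{eK}{n}
    +\frac{64r}{n}\le1\,.
  \end{equation}
  Then for every multilinear polynomial $g$ of degree at most $2$ with
  $g(\bm0)=0$ there is a point $\x\in[-1,1]^K$ with at most $n$
  fractional entries such that $\A\x\in\mathcal C$ and $g(\x)\ge0$.
\end{lemma}

The first term of \eqref{eq:cond} corresponds to \eqref{eq:FHS} and
does not involve the rank.  In the proof we start from a maximiser of
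$g$ subject to $\A\x\in\mathcal C$, and move within the kernel of $\A$
until few fractional entries remain.  Such moves lose value only if
$g$ is strictly concave in all available directions.  But $g$ has no
square terms, so concavity on the kernel forces convexity in other
directions.  We show that the initial maximum is then large enough to
pay for all the losses.

Moving within a kernel is the method of Beck and Fiala \cite{BF} and
of \cite{BG}, and following a direction of convexity is the idea of
pipage rounding \cite{AS}.  The substitute for the classes of
Section~\ref{sec:groups} is built from the change of density of Lewis
\cite{Lew}.

\section{Fully Efficient Designs}
\label{sec:results}
We begin with the regions on which no efficiency is lost.  The first
result allows arbitrary bounded coefficients, and its second part
allows an arbitrary norm.

\begin{theorem}
  \label{thm:upper}
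  (a) For every $\A\in[-1,1]^{m\times K}$ there is a design of strength
  $3$ all of whose runs satisfy
  \begin{equation*}
    \|\A\x\|_\infty\le\sqrt K+C\bigl(m^{1/2}K^{1/4}+m\log\log(3m)\bigr)\,.
  \end{equation*}
  (b) For any vectors $\ba_1,\ldots,\ba_K$ of norm at most $1$ in a
  real normed space of dimension $r\ge1$ there is a design of strength
  $3$ all of whose runs satisfy
  \begin{equation*}
    \Bigl\|\sum_{i=1}^Kx_i\ba_i\Bigr\|
    \le\sqrt K+C\bigl(r^{1/2}K^{1/4}+r\log(2r)\bigr)\,.
  \end{equation*}
\end{theorem}

By (b), the number of groups is irrelevant if their incidence matrix
has rank $o(\sqrt K/\log K)$.  For $r\le K$ the bound in (b) is best
possible up to a factor of order $\log(2r)$.  Indeed, equal unit
vectors force the value $\sqrt K$, and the standard basis of
$\ell_1^r$, padded with zero vectors, forces the value $r$.

Condition \eqref{eq:FHS} also persists for asymmetric bounds.

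\begin{theorem}
  \label{thm:asym}
  There is an absolute constant $C$ with the following property.  Let
  $0<\varepsilon\le1$, and suppose that
  \begin{equation*}
    B^-B^+\ge(1+\varepsilon)K
    \quad\text{and}\quad
    \min(B^-,B^+)\ge C\varepsilon^{-2}m\log K\,.
  \end{equation*}
  Then for every system of $m$ groups there is a design of strength $2$
  all of whose runs satisfy $-B^-\le z_j(\x)\le B^+$ for
  $j=1,\ldots,m$.
\end{theorem}

If one of the groups contains all rules, then $B^-B^+\ge K$ is
necessary by \eqref{eq:FHS}.

The next result shows that the number of groups in
Theorem~\ref{thm:upper} cannot be increased much.  It also bounds the
efficiency that remains when the margin is too small.

\begin{theorem}
  \label{thm:lower}
  For every $m\le2^K$ there is a system of $m$ groups such that, for
  every $B\ge\sqrt K$, each design $\xi$ on $\mathcal X_B$ satisfies
  \begin{equation*}
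    \lambda_{\min}(\M(\xi))\le\frac{CB^2}{K\log(2+m/\sqrt K)}\,.
  \end{equation*}
  In particular, $B_2(K,m)\ge c\sqrt{K\log(2+m/\sqrt K)}$.
\end{theorem}

Combining Theorems~\ref{thm:upper}(a) and~\ref{thm:lower} with
\eqref{eq:trivial} and \eqref{eq:union} locates the threshold.

\begin{corollary}
  \label{cor:threshold}
  Let $K\to\infty$.
  \begin{itemize}
  \item[(a)] If $m=o(\sqrt K/\log\log K)$, then $B_2(K,m)/\sqrt K\to1$.
  \item[(b)] If $m/\sqrt K\to\infty$, then $B_2(K,m)/\sqrt K\to\infty$.
  \item[(c)] If $K^{1/2+\varepsilon}\le m\le2^K$ for a fixed
    $\varepsilon>0$, then $B_2(K,m)$ has order $\sqrt{K\log m}$, with
    constants depending only on $\varepsilon$.
  \end{itemize}
\end{corollary}

For $m=K$, Spencer's theorem shows that $\mathcal X_B$ is non-empty
for a suitable $B=O(\sqrt K)$.  By Theorem~\ref{thm:lower} there are
systems for which every design on such a region has $E$-efficiency
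$O(1/\log K)$.

Below the threshold we can also treat margins which are too narrow for
full efficiency.

\begin{corollary}
  \label{cor:narrow}
  Let $K\to\infty$, $B\le\sqrt K$, $m=o(B)$ and
  $m=o(\sqrt K/\log\log K)$.  For every system of $m$ groups, one of
  which contains all rules, the largest $E$-efficiency on
  $\mathcal X_B$ is $(1+o(1))B^2/K$.
\end{corollary}

For models with interactions the simple bound \eqref{eq:union} already
has the right order.  The dependence on $t$ in the following result is
known from the case of one group \cite{Tie}.

\begin{theorem}
  \label{thm:inter}
  For $4\le t\le K$ and $m\le2^K$,
  \begin{equation*}
    c\sqrt{K(t+\log m)}\le B_t(K,m)\le C\sqrt{K(t+\log m)}\,.
  \end{equation*}
\end{theorem}

Table~\ref{tab:orders} compares the three kinds of behaviour.

\section{Concluding Remarks}
The designs above are approximate.  Since the conditions for strength
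$t$ are linear equations with integer coefficients, the weights can be
chosen rational.  Hence each existence result gives an orthogonal
array on the same region.  For main effects a slightly wider margin
even permits a polynomial number of runs.

\begin{lemma}
  \label{lem:exact}
  Let $\xi$ have strength $2$, and put $q=1+K+\binom K2$.  For every
  $N\ge16q^3$ divisible by $4$ there is an orthogonal array of strength
  $2$ with $N$ runs, each of which differs in at most two entries from
  a support point of $\xi$.
\end{lemma}

Thus Theorems~\ref{thm:upper} and~\ref{thm:asym} hold for orthogonal
arrays with $O(K^6)$ runs if the margins are increased by $4$.  We
have not tried to optimise this number or the absolute constants.

The threshold is determined only up to a factor $\log\log K$.  We do
not know whether this factor can be removed from
Corollary~\ref{cor:threshold}(a), nor the exact order of $B_2(K,m)$
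throughout the window $m=K^{1/2+o(1)}$.  Finally, our lower bounds
concern the worst system of groups, and a particular system may admit
much narrower margins.

\section*{Appendix A: Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
  A design of strength $t$ exists if and only if the origin lies in the
  convex hull of the vectors $(\chi_J(\x))_{1\le|J|\le t}$,
  $\x\in\mathcal X$.  By the separation theorem this fails if and only
  if some linear combination of these $\chi_J$ is negative on all of
  $\mathcal X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
  Let $\x$ be uniform on $\{-1,+1\}^n$.  We claim that
  $\mathrm P(g\ge0)\ge9^{-t}/4$.  This is clear for $g=0$, so assume
  $\E g^2=1$.  Bonami's inequality \cite[Section~9.1]{OD} states that
  $\E g^4\le9^t(\E g^2)^2$.  H\"older's inequality in the form
  \begin{equation}
    \label{eq:holder}
    \E|g|\ge(\E g^2)^{3/2}(\E g^4)^{-1/2}
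  \end{equation}
  gives $\E|g|\ge3^{-t}$.  As $\E g=0$, we also have
  $\E|g|=2\E\max(g,0)\le2\,\mathrm P(g\ge0)^{1/2}$, and the claim
  follows.  By Hoeffding's inequality, the bound on $\|\A\x\|_\infty$
  fails with probability at most $2m/(9^{t+1}m)<9^{-t}/4$.
\end{proof}

The proof of Lemma~\ref{lem:main} needs two auxiliary results.  In
both, $\A$, $r$, $\alpha$, $\beta$ and $\mathcal C$ are as in that
lemma, and
\begin{equation*}
  g(\x)=\bm c^\top\x+\x^\top\Q\x\,,
\end{equation*}
where $\Q$ is symmetric with zero diagonal.  For
$F\subseteq\{1,\ldots,K\}$ let $\mathcal N_F$ be the space of vectors
$\uu$ supported in $F$ with $\A\uu=\bm0$.  The first result replaces a
random unit vector $\bm e_I$ by a vector which has the same image
under $\A$ but, on average, small entries.

\begin{lemma}
  \label{lem:spread}
  Let $|F|=s\ge1$ and $\mu\ge0$, and suppose that
  $\uu^\top\Q\uu\le-\mu|\uu|^2$ on $\mathcal N_F$.  Then there is a
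  random vector $\vv$, taking finitely many values, which is supported
  in $F$ and satisfies $\A\vv\in\{\ba_1,\ldots,\ba_K\}$ and
  \begin{equation*}
    \E\|\vv\|_\infty\le\frac rs\,,\qquad
    \E|\vv|^2\le\frac rs\,,\qquad
    \E\,\vv^\top\Q\vv\ge\mu\Bigl(1-\frac rs\Bigr)\,.
  \end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
  If $\ba_i=\bm0$ for some $i\in F$, then $\bm e_i\in\mathcal N_F$
  forces $\mu=0$, and we take $\vv=\bm0$.  Otherwise identify the span
  of the $\ba_i$, $i\in F$, with $\mathbb R^k$, where $k\le r$.  All
  indices below run over $F$.

  The function $\mathbf L\mapsto\sum_i|\mathbf L\ba_i|$ is a norm on
  $k\times k$ matrices, so it attains a minimum subject to
  $\det\mathbf L=1$.  For a minimiser write
  $\mathbf L\ba_i=w_i\bm\theta_i$ with $w_i>0$ and $|\bm\theta_i|=1$.
  Differentiation along $e^{\tau\mathbf H}\mathbf L$ shows that
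  $\sum_iw_i\bm\theta_i^\top\mathbf H\bm\theta_i=0$ whenever
  $\mathbf H$ has trace zero.  After rescaling $\mathbf L$ we therefore
  have Lewis's normalisation
  \begin{equation}
    \label{eq:lewis}
    \sum_iw_i\bm\theta_i\bm\theta_i^\top=\mathbf I_k\,,\qquad
    \sum_iw_i=k\,.
  \end{equation}
  Put $\kappa=(\sum_i1/w_i)^{-1}$.  By the Cauchy--Schwarz inequality,
  $\kappa\le k/s^2$.

  Choose $I\in F$ with $\mathrm P(I=i)=\kappa/w_i$, and let
  $v_l=w_I\bm\theta_l^\top\bm\theta_I$ for $l\in F$.  By
  \eqref{eq:lewis}, $\sum_lv_lw_l\bm\theta_l=w_I\bm\theta_I$, so
  $\A\vv=\ba_I$.  Also $\|\vv\|_\infty=w_I$, which has mean
  $\kappa s\le r/s$.  Again by \eqref{eq:lewis},
  \begin{equation*}
    \E\,v_iv_l
    =\kappa\sum_jw_j(\bm\theta_i^\top\bm\theta_j)(\bm\theta_j^\top\bm\theta_l)
    =\kappa\,\bm\theta_i^\top\bm\theta_l
    =\E\,(\bm e_I)_iv_l\,.
  \end{equation*}
  In particular $\E|\vv|^2=\kappa s$.  Moreover, the vector
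  $\uu=\bm e_I-\vv$ lies in $\mathcal N_F$ and satisfies
  \begin{equation*}
    \E\,\uu\uu^\top+\E\,\vv\vv^\top=\E\,\bm e_I\bm e_I^\top\,.
  \end{equation*}
  The right-hand side is diagonal with trace $1$.  Since $\Q$ has zero
  diagonal,
  \begin{equation*}
    \E\,\vv^\top\Q\vv=-\E\,\uu^\top\Q\uu
    \ge\mu\,\E|\uu|^2=\mu(1-\kappa s)\ge\mu(1-r/s)\,.\qedhere
  \end{equation*}
\end{proof}

Note that $\bm0\in\mathcal C$, and define
\begin{equation*}
  \gamma=\max\{g(\y) \,|\, \y\in[-1,1]^K,\ \A\y\in\mathcal C\}\ge0\,,
  \qquad
  \omega_s=\frac1{\alpha\beta}+\frac{20r}{\alpha s}+\frac{32r}{s^2}\,.
\end{equation*}
The second result bounds the concavity of $g$ in terms of $\gamma$.

\begin{lemma}
  \label{lem:curv}
  If $|F|=s\ge4r$, then some unit vector $\uu\in\mathcal N_F$ satisfies
  $\uu^\top\Q\uu\ge-\gamma\omega_s$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
  The space $\mathcal N_F$ is non-trivial.  Let $-\mu$ be the maximum
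  of $\uu^\top\Q\uu$ over its unit vectors.  We may assume $\mu>0$.
  Fix $\gamma'>\gamma$ and put
  \begin{equation*}
    \lambda=8\gamma'/s\,,\qquad h(\y)=g(\y)-\lambda|\y|^2\,.
  \end{equation*}
  The pairs $(\tau,\y)\in[0,1]\times[-1,1]^K$ with
  $\A\y\in\tau\mathcal C$ and $h(\y)\ge2\gamma'\tau$ form a compact set
  containing $(0,\bm0)$.  Take such a pair with $\tau$ maximal.  As
  $\tau\mathcal C\subseteq\mathcal C$,
  \begin{equation*}
    2\gamma'\tau+\lambda|\y|^2\le g(\y)<\gamma'\,.
  \end{equation*}
  Hence $\tau<1/2$ and $|\y|^2<s/8$.  The set
  $F'=\{l\in F \,|\, |y_l|\le1/2\}$ therefore has more than $s/2$
  elements.

  We claim that every $\vv$ supported in $F'$ with
  $\A\vv\in\{\ba_1,\ldots,\ba_K\}$ satisfies
  \begin{equation}
    \label{eq:claim}
    \Delta:=\alpha\beta\bigl(\vv^\top\Q\vv-\lambda|\vv|^2\bigr)
    <\gamma'\bigl(1+4\beta\|\vv\|_\infty\bigr)\,.
  \end{equation}
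  Suppose not.  Let $\delta>0$ be the largest number with
  $\delta\le1-\tau$ and $2\delta\beta\|\vv\|_\infty\le1$.  The points
  $\y-\delta\alpha\vv$ and $\y+\delta\beta\vv$ lie in the cube, and by
  convexity $\A$ maps both into $(\tau+\delta)\mathcal C$.  The mean of
  $h$ over these points, with weights $\beta/(\alpha+\beta)$ and
  $\alpha/(\alpha+\beta)$, is $h(\y)+\delta^2\Delta$.  So one of them,
  say $\y'$, satisfies
  \begin{equation*}
    h(\y')\ge2\gamma'\tau+\gamma'\delta^2
    +4\gamma'\delta^2\beta\|\vv\|_\infty\,.
  \end{equation*}
  If $\delta=1-\tau$, then
  $g(\y')\ge h(\y')\ge\gamma'(2\tau+(1-\tau)^2)>\gamma$, contrary to
  the definition of $\gamma$.  Otherwise
  $2\delta\beta\|\vv\|_\infty=1$ and $h(\y')\ge2\gamma'(\tau+\delta)$,
  contrary to the maximality of $\tau$.  This proves \eqref{eq:claim}.

  Apply Lemma~\ref{lem:spread} to $F'$ and take expectations in
  \eqref{eq:claim}.  As $r/|F'|\le2r/s$, this gives
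  \begin{equation*}
    \mu\Bigl(1-\frac{2r}s\Bigr)
    \le\gamma'\Bigl(\frac1{\alpha\beta}+\frac{8r}{\alpha s}
    +\frac{16r}{s^2}\Bigr)\,.
  \end{equation*}
  Since $(1-2r/s)^{-1}\le1+4r/s\le2$ and $\beta\ge1$, we obtain
  $\mu\le\gamma'\omega_s$.  Now let $\gamma'$ decrease to $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
  Condition \eqref{eq:cond} implies $n\ge4r$.  Put
  $\mu_s=\gamma\omega_s$, which is non-increasing in $s$, and
  $V(\x)=\sum_i(1-x_i^2)$.  A point of the cube with at most $s$
  fractional entries has $0\le V\le s$.

  For $s=K,K-1,\ldots,n$ we construct a point $\x_s\in[-1,1]^K$ with at
  most $s$ fractional entries such that $\A\x_s\in\mathcal C$ and
  \begin{equation}
    \label{eq:inv}
    g(\x_s)+\mu_s\bigl(s-V(\x_s)\bigr)\ge\gamma-\sum_{j=s+1}^K\mu_j\,.
  \end{equation}
  For $\x_K$ take a maximiser in the definition of $\gamma$.

  Let $s>n$.  If $\x_s$ has fewer than $s$ fractional entries, put
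  $\x_{s-1}=\x_s$.  Otherwise apply Lemma~\ref{lem:curv} to the set $F$
  of their positions.  The function $g-\mu_sV$ is convex on the line
  through $\x_s$ with the resulting direction $\uu$, and $\A\x$ is
  constant there.  This line meets the cube in a segment.  Let
  $\x_{s-1}$ be an endpoint at which $g-\mu_sV$ is at least as large as
  at $\x_s$.  In both cases $\x_{s-1}$ has at most $s-1$ fractional
  entries, and
  \begin{equation*}
    g(\x_{s-1})+\mu_s\bigl(s-1-V(\x_{s-1})\bigr)
    \ge\gamma-\sum_{j=s}^K\mu_j\,.
  \end{equation*}
  The bracket is non-negative and $\mu_{s-1}\ge\mu_s$, so
  \eqref{eq:inv} holds for $s-1$.

  For $s=n$ we conclude that
  $g(\x_n)\ge\gamma(1-n\omega_n-\sum_{j=n+1}^K\omega_j)$.  Comparison
  with integrals gives
  \begin{equation*}
    n\omega_n+\sum_{j=n+1}^K\omega_j
    \le\frac K{\alpha\beta}+\frac{20r}\alpha\Bigl(1+\log\frac Kn\Bigr)
    +\frac{64r}n\le1\,.
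  \end{equation*}
  Hence $g(\x_n)\ge0$.
\end{proof}

It remains to round the last fractional entries.  Part (b) of the
following lemma uses the digit-by-digit rounding of Lov\'asz, Spencer
and Vesztergombi \cite{LSV}.

\begin{lemma}
  \label{lem:round}
  Let $\x\in[-1,1]^K$ have at most $n$ fractional entries, and let $g$
  be multilinear of degree at most $2$.
  \begin{itemize}
  \item[(a)] Some $\x'\in\{-1,+1\}^K$ satisfies $g(\x')\ge g(\x)$ and
    $\sum_i|x_i'-x_i|\le2n$.
  \item[(b)] If $\A\in[-1,1]^{m\times K}$, then some
    $\x'\in\{-1,+1\}^K$ satisfies $g(\x')\ge g(\x)$ and
    $\|\A(\x'-\x)\|_\infty\le2\sqrt{2n\log(729m)}$.
  \end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
  Since $g$ is affine in each entry, the fractional entries can be
  rounded one at a time without decreasing $g$.  This proves (a).

  For (b) suppose first that all entries lie in $1+2^{-k}\mathbb Z$ for
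  some $k\ge0$.  We perform steps $j=k,k-1,\ldots,0$.  Before step $j$
  all entries lie in $1+2^{-j}\mathbb Z$.  Those outside
  $1+2^{1-j}\mathbb Z$ are fractional, and we move each of them by
  $\pm2^{-j}$.  For any choice of signs, all entries then lie in
  $[-1,1]\cap(1+2^{1-j}\mathbb Z)$.  The change in $g$ is a multilinear
  polynomial of degree at most $2$ in at most $n$ signs, without
  constant term.  By Lemma~\ref{lem:union} the signs can be chosen so
  that $g$ does not decrease and no entry of $\A\x$ changes by more
  than $2^{-j}\sqrt{2n\log(729m)}$.  Summation over $j$ gives the
  bound.

  A general $\x$ is a limit of such points with the same non-fractional
  entries.  One vertex $\x'$ serves infinitely many of them, and by
  continuity it serves $\x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  The regions are symmetric, so it is enough to obtain strength $2$.
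  By Lemma~\ref{lem:dual} we must find an admissible vertex with
  $g\ge0$ for each multilinear $g$ of degree at most $2$ with
  $g(\bm0)=0$.  In (a) put $r=m$ and use the maximum norm.

  For an integer $n$ with $128r\le n\le K$ let
  \begin{equation}
    \label{eq:alpha}
    \alpha=\beta=\sqrt K+\frac{128r\sqrt K}n+40r\log\frac{eK}n\,.
  \end{equation}
  With $\rho=128r/n\le1$ and $D=\sqrt K+20r\log(eK/n)$ we have
  $\alpha\ge(1+\rho)D$.  The left-hand side of \eqref{eq:cond} is
  therefore at most $D/\alpha+\rho/2\le(1+\rho)^{-1}+\rho/2\le1$.
  Lemma~\ref{lem:main} gives a point $\x$ with at most $n$ fractional
  entries, $g(\x)\ge0$ and $\|\A\x\|\le\alpha$.  If one of the choices
  of $n$ below exceeds $K$, we use $\x=\bm0$ instead, and only the
  rounding error remains.  We shall use the inequality
  \begin{equation}
    \label{eq:log}
    r\log(\sqrt K/r)\le r^{1/2}K^{1/4}\,,
  \end{equation}
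  which follows from $\log u\le\sqrt u$.

  For (a) put $\Lambda=\log(729m)\le7m$ and
  $n=\lceil128m(1+\sqrt K/\Lambda)\rceil$.  The second term of
  \eqref{eq:alpha} is at most $\Lambda$.  Since
  $eK/n\le\Lambda\sqrt K/m$, the third is at most
  $40(m^{1/2}K^{1/4}+m\log\Lambda)$ by \eqref{eq:log}.  Finally
  $n\Lambda\le129m(\Lambda+\sqrt K)$, so the error in
  Lemma~\ref{lem:round}(b) is at most $C(m+m^{1/2}K^{1/4})$.  As
  $1+\log\Lambda\le C\log\log(3m)$, part (a) follows.

  For (b) put $n=\lceil128(r+r^{1/2}K^{1/4})\rceil$.  The second term
  of \eqref{eq:alpha} is at most $r^{1/2}K^{1/4}$.  The third is at
  most $40r\log K\le80(r\log r+r^{1/2}K^{1/4})$ by \eqref{eq:log}.
  Rounding by Lemma~\ref{lem:round}(a) adds at most $2n$ to the norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
  After a sign change we may assume $B^-\le B^+$.  Put $r=m$ and
  \begin{equation*}
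    \alpha=(1-\varepsilon/8)B^-\,,\qquad
    \beta=(1-\varepsilon/8)B^+\,,\qquad
    n=\lfloor\varepsilon B^-/16\rfloor\,.
  \end{equation*}
  If $n>K$, the full factorial is admissible.  So let $n\le K$.  For
  large $C$ we have $\alpha\ge1$ and $n\ge\varepsilon B^-/32\ge3$.
  The three terms in \eqref{eq:cond} are then at most
  \begin{equation*}
    \frac1{1+\varepsilon/2}\le1-\frac\varepsilon3\,,\qquad
    \frac{23\varepsilon^2}{C}\qquad\text{and}\qquad
    \frac{2048\varepsilon}{C}\,,
  \end{equation*}
  so \eqref{eq:cond} holds for large $C$.  Since $\ba_i\in[0,1]^m$, we
  have $\mathcal C\subseteq[-\alpha,\beta]^m$.  Round the point of
  Lemma~\ref{lem:main} by Lemma~\ref{lem:round}(a).  This changes each
  imbalance by at most $2n\le\varepsilon B^-/8$, and hence gives an
  admissible vertex with $g\ge0$.  Lemma~\ref{lem:dual} completes the
  proof.
\end{proof}

For the lower bound we use the $\varepsilon$-net theorem of Haussler
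and Welzl \cite{HW}, in the form of \cite[Section~10.2]{Mat} and
applied to half-spaces, whose VC-dimension in $\mathbb R^k$ is $k+1$.
It states that for $0<\eta\le1/2$ there is a set
$W\subseteq\{-1,+1\}^k$ of at most $C(k+1)\eta^{-1}\log(1/\eta)$
points which meets every closed half-space containing at least a
proportion $\eta$ of $\{-1,+1\}^k$.  The estimate \eqref{eq:net} below
is a version of known results on random sign polytopes
\cite{GH,LPRT}, obtained by the splitting argument of Montgomery-Smith
\cite{MS}.  We apply it to classes of rules which are too small to
carry the imbalance alone.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Fix an integer $h$ with $1\le h\le K/2$, and let
  $b=\max(1,\lfloor\sqrt K/h\rfloor)$.  Split the rules into
  $k=\lceil K/b\rceil\le3h\sqrt K$ non-empty classes of size at most
  $b$.  Take $W$ as above with $\eta=(3/32)^h$.  For each $\bm w\in W$
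  form two groups, the union of the classes with $w_l=+1$ and the union
  of those with $w_l=-1$.  This gives at most $C_0^h\sqrt K$ groups,
  for an absolute constant $C_0\ge4$.

  Let $B\ge\sqrt K$ and $\x\in\mathcal X_B$, and let
  $\bm S\in\mathbb R^k$ be the vector of class sums of $\x$.  We show
  that
  \begin{equation}
    \label{eq:small}
    |\bm S|^2\le32B^2/h\,.
  \end{equation}
  Suppose first that $|\bm S|^2<2hb^2$.  Then $b>1$, because $b=1$
  would give $|\bm S|^2=K\ge2h$.  Hence $b\le\sqrt K/h$ and
  $|\bm S|^2<2K/h$, which implies \eqref{eq:small}.

  Otherwise $\sigma=|\bm S|^2/(2h)\ge b^2\ge S_l^2$ for all $l$.
  Partition $\{1,\ldots,k\}$ into $h$ parts, each with
  $\sum S_l^2\ge\sigma$.  This can be done greedily, since each of the
  first $h-1$ parts uses less than $2\sigma$ of the total $2h\sigma$.
  For uniform random signs $w_l$, the sum $T=\sum w_lS_l$ over one part
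  is symmetric and satisfies $\E T^4\le3(\E T^2)^2$.  The
  Paley--Zygmund inequality gives
  \begin{equation*}
    \mathrm P\bigl(T\ge\sqrt\sigma/2\bigr)
    \ge\tfrac12\,\mathrm P\bigl(T^2\ge\tfrac14\E T^2\bigr)
    \ge\tfrac12\cdot\tfrac9{16}\cdot\tfrac13=\tfrac3{32}\,.
  \end{equation*}
  By independence of the parts, at least a proportion $\eta$ of all
  sign vectors satisfy
  \begin{equation}
    \label{eq:net}
    \bm w^\top\bm S\ge h\sqrt\sigma/2=|\bm S|\sqrt{h/8}\,.
  \end{equation}
  So some $\bm w\in W$ does.  But then $\bm w^\top\bm S$ is the
  difference of the imbalances of two groups, and is at most $2B$.
  This proves \eqref{eq:small}.

  Under any design $\xi$, the mean of $S_l^2$ is at least
  $\lambda_{\min}(\M(\xi))$ times the size of class $l$.  Summing over
  $l$ and using \eqref{eq:small}, we obtain
  $\lambda_{\min}(\M(\xi))\le32B^2/(hK)$ for designs on $\mathcal X_B$.

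  If $m\ge C_0\sqrt K$, choose the largest $h$ with
  $C_0^h\sqrt K\le m$.  Then $h\le K/2$, as $m\le2^K$ and $C_0\ge4$,
  and $\log(2+m/\sqrt K)\le Ch$.  This gives the stated inequality.  If
  $m<C_0\sqrt K$, it follows from $\lambda_{\min}\le1\le B^2/K$.  For
  the last assertion take $B=B_2(K,m)\ge\sqrt K$ and a fully efficient
  design.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:narrow}]
  For every design on $\mathcal X_B$ we have
  $K\lambda_{\min}\le\E(\sum_ix_i)^2\le B^2$.

  Conversely, put $B_0=B_2(K,m)$ and $\theta=(B-2m)/B_0$, so that
  $0<\theta\le1$ for large $K$.  Let $\x$ be a random run of a design
  of strength $2$ on $\mathcal X_{B_0}$.  The point $\theta\x$ is a
  convex combination of vertices of the polytope
  $\{\y\in[-1,1]^K \,|\, \A\y=\theta\A\x\}$.  Each such vertex has at
  most $m$ fractional entries.  Choose one at random according to this
  combination, and round its fractional entries to $\pm1$ without
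  changing their means.  The result $\x'$ satisfies
  $\E(\x'\,|\,\x)=\theta\x$ and
  $\|\A\x'\|_\infty\le\theta B_0+2m=B$.  By Jensen's inequality,
  \begin{equation*}
    \E(u_0+\uu^\top\x')^2\ge\E(u_0+\theta\uu^\top\x)^2
    =u_0^2+\theta^2|\uu|^2
  \end{equation*}
  for all $u_0$ and $\uu$.  So the $E$-efficiency is at least
  $\theta^2$, which is $(1+o(1))B^2/K$ by
  Corollary~\ref{cor:threshold}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inter}]
  The upper bound is \eqref{eq:union}.  Let $B=B_t(K,m)$ and
  $h=\lfloor t/2\rfloor\le K/2$.  For the group of all rules, strength
  $t$ implies
  \begin{equation*}
    B^{2h}\ge\E\Bigl(\sum_ix_i\Bigr)^{2h}
    \ge\binom Kh\frac{(2h)!}{2^h}
    \ge h!\Bigl(\frac K2\Bigr)^h\ge\Bigl(\frac{hK}{2e}\Bigr)^h\,.
  \end{equation*}
  Hence $B\ge c\sqrt{tK}$.

  For $m\ge2$ put $k=\lfloor\log_2m\rfloor\le K$.  Split the rules into
  $k$ classes of sizes $b_l\ge K/(2k)$, and take all unions of classes
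  as groups.  On $\mathcal X_B$ the class sums satisfy
  $\sum_l|S_l|\le2B$.  Strength $4$ gives $\E S_l^2=b_l$ and
  $\E S_l^4\le3b_l^2$, so $\E|S_l|\ge\sqrt{b_l/3}$ by
  \eqref{eq:holder}.  Hence $B\ge\sqrt{kK/24}$.  The two lower bounds
  together prove the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
  All index sets in this proof have at most two elements, so there are
  $q$ of them.  The moments of a signed measure are the integrals of
  the corresponding $\chi_J$.  By Carath\'eodory's theorem, a
  non-negative measure can be replaced by one on at most $q$ of its
  support points without changing the moments.  We may thus assume that
  some point $\x^0$ has $\xi(\x^0)\ge1/q$.

  Let $\nu_J$ be uniform on the points which agree with $\x^0$ outside
  $J$.  Let $\xi_J$ arise from $\xi$ by replacing the entries in $J$
  with independent uniform signs.  Then $\xi_J$ has strength $2$ and
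  $\xi_J\ge\nu_J/q$.  Hence the measure
  \begin{equation*}
    \eta_0=\frac Nq\sum_J\xi_J-16q\sum_J\nu_J
  \end{equation*}
  is non-negative, and its moments are multiples of $4$.  Reduce it to
  at most $q$ points and round the masses down to multiples of $4$.
  Call the result $\eta$.  The moments $e_J$ of $\eta_0-\eta$ are
  multiples of $4$ with $|e_J|<4q$.  Put
  \begin{equation*}
    c_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\chi_{J\setminus I}(\x^0)\,e_I\,.
  \end{equation*}
  These are multiples of $4$ with $|c_J|<16q$.  The moment of
  $\chi_J\nu_J$ with index $J'$ is $\chi_{J'\setminus J}(\x^0)$ if
  $J\subseteq J'$, and zero otherwise.  By inclusion and exclusion,
  $\sum_Jc_J\chi_J\nu_J$ has the same moments as $\eta_0-\eta$.
  Therefore
  \begin{equation*}
    \eta+\sum_J(16q+c_J\chi_J)\nu_J
  \end{equation*}
  has the same moments as $N\xi$.  Its masses are non-negative
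  integers, and they are the replication numbers of the required array.
\end{proof}

\section*{Appendix B: Table}
\begin{table}[H]
\centering
\caption{Worst-case margin $B_t(K,m)$ as $K\to\infty$, for fixed $t$
  and fixed $\varepsilon>0$.  The first row is Spencer's bound}
\label{tab:orders}
\fbox{%
\begin{tabular}{lcc}
  Strength & $m=o(\sqrt K/\log\log K)$ & $K^{1/2+\varepsilon}\le m\le K$\\
  \hline
  $t=1$ & $O(\sqrt K)$ & $O(\sqrt K)$\\
  $t=2,3$ & $(1+o(1))\sqrt K$ & $\Theta(\sqrt{K\log K})$\\
  $t\ge4$ & $\Theta(\sqrt{K\log(2m)})$ & $\Theta(\sqrt{K\log K})$
\end{tabular}}
\end{table}

\end{document}
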